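# An $h^{2/3}$ Barrier for Penalty Approximations of Elastic-Plastic Torsion by Linear Finite Elements

Claude

*Autonomous unpublished manuscript*

Huang, Li and Liu approximate elastic-plastic torsion by adding a $p$-Laplacian to the Poisson equation, and prove convergence as $p\to\infty$ without a rate. We determine the accuracy of this method on smooth, positively curved convex plane domains, for constant loads exceeding twice the largest curvature. With conforming linear elements, the worst $H^1$ error over quasi-uniform meshes of size $h$ has the exact order $p^{-1}+\min\{h\sqrt p,\sqrt h\}$. Thus the best exponent is $p\asymp h^{-2/3}$, which gives the order $h^{2/3}$. For their test problem on the disc, we construct quasi-uniform meshes on which no convex penalty depending only on the length of the gradient attains a better order.

**KEY WORDS:** $p$-Laplacian; elastic-plastic torsion; penalty methods; finite element approximation; lower bounds.

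**SUBJECT CLASSIFICATION:** 49J40; 65N15; 65N30.

## 1. INTRODUCTION

This paper concerns the finite element approximation of the elastic-plastic torsion problem: find the minimizer $u$ of

$$
J(v)=\frac12\int_\Omega|\nabla v|^2-\int_\Omega fv,\qquad v\in H_0^1(\Omega),\quad |\nabla v|\le1. \tag{1.1}
$$

Huang, Li and Liu [16, Sect. 5] replace the constraint by a power penalty and minimize

$$
J_p(v)=J(v)+\frac1p\int_\Omega|\nabla v|^p. \tag{1.2}
$$

They prove that the minimizer $u_p$ converges to $u$. Using their descent algorithms, they compute its piecewise linear approximation $u_{p,h}$ for $p=100$. Since those algorithms can handle much larger exponents, it is natural to ask how large $p$ should be, and how much accuracy can be gained.

The discretization of (1.1) has a long history. When the constraint is imposed exactly on conforming linear elements, the classical $H^1$ estimate has order essentially $h^{1/2}$, see [15, Chap. II]. First order is attained by other formulations: through the stresses [13], with nonconforming elements [2], or, for constant loads, through an equivalent obstacle problem [12].

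Less is known about penalties. Convergence of power penalties for general gradient constraints is proved in [1]. For a different penalty, the error between the penalized solution and its discretization is estimated in [11], where a bound for the total error is left open (see also [2, Sect. 1.2]). Rates as $p\to\infty$ were recently obtained in [4] for the pure $p$-Laplacian, whose limit is the distance function and has no elastic zone. We are not aware of an earlier sharp estimate for (1.2) in both $p$ and $h$, or of a lower bound that holds for all convex penalties.

We work under the following assumption.

**(A)** $\Omega\subset R^2$ is bounded and convex, with a $C^\infty$ boundary of curvature $\kappa>0$, and $f$ is a constant with $f>2\max\kappa$.

It covers the first torsion example of [16], the unit disc with $f=4$. Write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\mathcal M_h$ for the class of quasi-uniform meshes specified in Sect. 2. In Theorems 1 and 2 we show that $\|\nabla(u-u_p)\|\asymp1/p$, and that

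$$
\sup_{\mathcal M_h}\|\nabla(u-u_{p,h})\|\asymp \frac1p+\min\{h\sqrt p,\sqrt h\} \tag{1.3}
$$

uniformly for $p\ge2$ and small $h$. The choice $p\asymp h^{-2/3}$ therefore gives the order $h^{2/3}$, which is better than the classical estimate for the exact constraint. Exponents of larger order lose accuracy in the worst case.

One may hope to do better with another penalty $\int_\Omega\varphi(|\nabla v|)$. Theorem 3 shows that this is impossible. For the unit disc with $f=4$ and every small $h$, there is a single mesh in $\mathcal M_h$ on which the discrete minimizers satisfy

$$
\inf_\varphi\|\nabla(u-u_{\varphi,h})\|\ge ch^{2/3}. \tag{1.4}
$$

The infimum is over all convex, lower semicontinuous $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$. In particular, $\varphi$ may be tuned to the mesh and to the exact solution.

The idea is as follows. A soft penalty changes the solution, while a stiff one forces $|\nabla u_{\varphi,h}|$ to be nearly constant in the plastic zone. A discrete gradient of constant length can turn gradually only across edges nearly parallel to it. We provide lines of such edges at a spacing $\ell\gg h$. The discrete solution then develops flat facets between these lines, at the cost of an error of order $\ell$. The effect is related to locking [3] and to the rigidity of convex finite element functions [10].

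## 2. PRELIMINARY

We assume (A) throughout. The positive constants $c,C,p_0,h_0$ depend only on $\Omega$ and $f$, and $C_\delta,c_\delta$ may also depend on $\delta$. We always take $h\le h_0$, with $h_0$ sufficiently small.

Let $\Omega_h$ be an inscribed polygon whose vertices cut $\partial\Omega$ into arcs of length at most $2h$, so that $|\Omega\setminus\Omega_h|\le Ch^2$. The class $\mathcal M_h$ consists of the conforming triangulations of such polygons with boundary nodes on $\partial\Omega$, edge lengths in $[h/2,h]$, and angles at least $30^\circ$. Let $V_0^h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega_h$, extended by zero. The minimizers of $J_p$ on $W_0^{1,p}(\Omega)$ and $V_0^h$ are $u_p$ and $u_{p,h}$. On each element $K$, the nodal interpolant satisfies

$$
\|\nabla I_hv\|_{L^\infty(K)}\le C\|\nabla v\|_{L^\infty(K)},\qquad
\|\nabla(v-I_hv)\|_{L^\infty(K)}\le Ch\|D^2v\|_{L^\infty(K)}. \tag{2.1}
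$$

Let $d$ be the distance to $\partial\Omega$. Parametrize $\partial\Omega$ by arclength as $\gamma(\tau)$, with inner normal $n(\tau)$, and use the normal coordinates $x=\gamma(\tau)+sn(\tau)$. Put

$$
P=\{x\in\bar\Omega:u=d\},\qquad E=\Omega\setminus P,\qquad q=1-|\nabla u|^2.
$$

The sets $P$ and $E$ are the plastic and elastic zones. We use two classical results, see also [14].

* The solution satisfies $u\in C^{1,1}_{\rm loc}(\Omega)$, $0\le u\le d$, and $-\Delta u\le f$, with equality in $E$ [5, 8].
* Suppose that $0\le w\in C^{1,1}$ and $\Delta w=g1_{\{w>0\}}$, with $g$ smooth and positive. Then $\partial\{w>0\}$ is smooth near each of its points at which $\{w=0\}$ has positive density [6, 17].

The following description of $u$ is essentially known [7, 14]. We prove it in the form that we need.

**Lemma 1.** We have $u\in C^{1,1}(\bar\Omega)$. The normal coordinates are smooth near $P$, where $d=s$, and $P=\{0\le s\le\rho(\tau)\}$ with $\rho$ smooth and positive. Let $r\in C^\infty(\bar\Omega)$ be equal to $s-\rho(\tau)$ near $P$ and positive in $E$. Then $q\ge cr$ in $E$. Moreover, there is a smooth positive $\Lambda$ on $\bar\Omega$ such that $\lambda=\Lambda\max\{-r,0\}$ satisfies

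$$
\int_\Omega(1+\lambda)\nabla u\cdot\nabla v=\int_\Omega fv\qquad\forall v\in H_0^1(\Omega). \tag{2.2}
$$

**Proof.** By Blaschke's rolling theorem, every boundary point is touched by a disc $D\subset\Omega$ of radius $1/\max\kappa$. Let $u_D$ solve (1.1) on $D$, extended by zero. The functions $\max\{u,u_D\}$ and $\min\{u,u_D\}$ are admissible on $\Omega$ and $D$ respectively, and their energies add up to $J(u)+J(u_D)$. Uniqueness gives $u\ge u_D$. The explicit solution $u_D$ (see [16, Sect. 5]) equals the distance to $\partial D$ in a layer of width $1/\max\kappa-2/f>0$. Hence $u=d$ near $\partial\Omega$, and $u\in C^{1,1}(\bar\Omega)$.

Let $x\in P\cap\Omega$ have a nearest boundary point $y$. Since $u\le|\cdot-y|$ with equality at $x$, we have $\nabla u(x)=(x-y)/|x-y|$. Thus $y$ is unique. The segment $[y,x]$ lies in $P$, as $u$ is 1-Lipschitz. At its interior points $d$ is smooth and touches $u$ from above, so $\kappa/(1-\kappa s)\le C$. Therefore $x$ is not a focal point. This proves the claims about the coordinates and $P$, except for the smoothness of $\rho$.

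In $E$ we have $-\Delta q=2|D^2u|^2\ge f^2$. Let $X$ be $\partial_\tau$ multiplied by a cutoff equal to one near $P$. Then $Xu$ vanishes on $\partial E$ and has a bounded Laplacian in $E$. The maximum principle gives $|Xu|\le Cq$. For $w=d-u$ it follows that, near $P$,

$$
w_s\ge1-|\nabla u|\ge q/2,\qquad |w_\tau|\le Cw_s.
$$

Hence $w$ is monotone in a cone of directions, and $\rho$ is Lipschitz.

Near $P$ we have $\Delta w=g1_E$, where $g=f-\kappa/(1-\kappa s)$. Here $g\ge0$ on $P$ and $g_s<0$. Suppose that $g(x_0)=0$ at some $x_0\in P$, necessarily on $\partial E$. Hopf's lemma for $q$ in the locally smooth set $\{g<0\}\subset E$ gives $q\ge c(s-\rho)$ on the normal just beyond $x_0$. So $w\ge c(s-\rho)^2$ there. However, $w\ge0$, $w(x_0)=0$ and $|\Delta w|\le C|x-x_0|$, so Harnack's inequality gives $w\le C|x-x_0|^3$. This is a contradiction.

Thus $g>0$ on $P$, and $\rho$ is smooth by the second result quoted above. Hopf's lemma in $E$ now yields $q\ge cr$. Finally, define $\lambda=0$ in $E$ and

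$$
(1-\kappa s)\lambda(\tau,s)=\int_s^{\rho(\tau)}(1-\kappa\sigma)g(\tau,\sigma)\,d\sigma\quad\text{in }P.
$$

This function has the stated form, and $-\operatorname{div}(\lambda\nabla u)=g1_P=f+\Delta u$. □

We measure energies by a duality gap, as in [2]. With $p'=p/(p-1)$, let

$$
Y(x,t)=\frac{t^p}{p}+\frac{\lambda(x)^{p'}}{p'}-\lambda(x)t\ge0,
$$

$$
G_p(v)=\frac12\|\nabla(v-u)\|^2+\int_\Omega Y(x,|\nabla v|)+\int_\Omega\lambda\,(|\nabla v|-\nabla u\cdot\nabla v).
$$

By (2.2), $J_p-G_p$ is constant. Every unit vector $n$ satisfies

$$
0\le|\xi|-n\cdot\xi\le\tfrac12|\xi-n|^2\qquad\forall\xi\in R^2. \tag{2.3}
$$

Consequently,

$$
\frac12\|\nabla(v-u)\|^2\le G_p(v)-\int_\Omega Y(x,|\nabla v|)\le C\|\nabla(v-u)\|^2. \tag{2.4}
$$

Put

$$
\omega(t)=\min\{pt^2,t\},\qquad t_*=\lambda^{1/(p-1)}.
$$

Note that $\omega(at)\le\max\{a,a^2\}\omega(t)$ for $a\ge0$.

Let $S\subset P$ be a set on which $\lambda$ has a positive lower bound. For $x\in S$, the function $Y(x,\cdot)$ has its minimum, zero, at $t_*$. Its second derivative is at least $cp$ for $|t-t_*|\le t_*/p$. By convexity, $Y(x,t)\ge c\,\omega(|t-t_*|)$ for all $t\ge0$. Since $y\le\omega(y)+\sqrt{\omega(y)/p}$, we obtain

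$$
\int_S\big||\nabla v|-t_*\big|\le C\Big(G_p(v)+\sqrt{G_p(v)/p}\Big), \tag{2.5}
$$

where $C$ also depends on the lower bound for $\lambda$.

## 3. ERROR BOUNDS FOR THE POWER PENALTY

### 3.1. A Corrected Solution

Comparison with $u$ itself gives only $G_p(u_p)=O(1/p)$. To improve on this, we add a function that changes the slope in $P$ by approximately $(\log\lambda)/p$.

**Lemma 2.** For $p\ge p_0$ there is $z\in C^{1,1}(\bar\Omega)$, vanishing on $\partial\Omega$, such that

$$
\|\nabla z\|\le\frac Cp,\qquad |\nabla z|\le\frac{C\log p}{p},\qquad |D^2z|\le C, \tag{3.1}
$$

and $|\nabla z|+|D^2z|\le C_\delta/p$ on $\{r\le-\delta\}$ for each $\delta>0$. The function $\bar u=u+z$ has the following property. If $v\in W_0^{1,\infty}(\Omega)$ and

$$
|\nabla v|\le|\nabla\bar u|+q/4\quad\text{a.e.}, \tag{3.2}
$$

then

$$
G_p(v)\le C\Big(p^{-2}+\|\nabla(v-\bar u)\|^2+\int_P\omega(|\nabla\bar u|-|\nabla v|)\Big). \tag{3.3}
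$$

**Proof.** Define

$$
b(t)=\begin{cases}\log(p^{-1}-t),&t\le0,\\ \min\{0,\,pt-\log p\},&t\ge0,\end{cases}
\qquad B(t)=-\int_t^\infty b.
$$

Fix a cutoff $\chi_0$, equal to one near $P$ and supported where the normal coordinates are smooth. Set

$$
Z=\chi_0\Big(\int_0^s\log\Lambda(\tau,\sigma)\,d\sigma-B(-\rho(\tau))\Big),\qquad z=\frac{B(r)+Z}{p}.
$$

Then $z=0$ on $\partial\Omega$. Since $\min\rho>0$, the function $Z$ is bounded in $C^2$ uniformly in $p$. The bounds on $z$ follow from $\|b(r)\|\le C$, $|b(r)|\le C\log p$ and $|b'|\le p$, together with $|b(r)|+|b'(r)|\le C_\delta$ for $r\le-\delta$. By (2.4), it remains to estimate the integral of $Y$.

In $E$ we have $b(r)\le0$, and $b(r)=0$ unless $r\le(\log p)/p$. In that layer $\nabla u\cdot\nabla r\ge0$ for large $p$, because this product equals one on $\partial E$. Hence $|\nabla\bar u|^2\le1-q+C/p$ in $E$. By (3.2), $|\nabla v|\le1-q/4+C/p$ there, so

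$$
\int_EY(x,|\nabla v|)\le\frac Cp\int_Ee^{-cpr}\le\frac C{p^2}.
$$

In $P$ we have $z_s=(\log\mu)/p$, where $\mu=\lambda+\Lambda/p\in[c/p,C]$. Thus

$$
|\nabla\bar u|=1+\frac{\log\mu}{p}+O\Big(\frac{\log^2p}{p^2}\Big).
$$

Let $t=|\nabla\bar u|-\eta$ with $0\le\eta\le1/p$. Then $t\asymp1$ and

$$
t^{p-1}=\mu\exp\big(O(p\eta+p^{-1}\log^2p)\big).
$$

Concavity of $a^{p'-1}$ gives $a^{p'}-1-p'(a-1)\le(p'-1)(a-1)^2$ for $a\ge0$. Taking $a=\lambda/t^{p-1}$, we find

$$
Y(x,t)\le\frac{(\lambda-t^{p-1})^2}{p\,t^{p-2}}
\le\frac Cp\Big(\mu\,(p\eta+p^{-1}\log^2p)^2+\frac1{p^2\mu}\Big)
\le C(p\eta^2+p^{-2}).
$$

For $1/p<\eta\le|\nabla\bar u|$, we use the case $\eta=0$ and $\partial_tY\ge-\lambda$ to get $Y(x,t)\le C(\eta+p^{-2})$. So $Y(x,t)\le C(\omega(\eta)+p^{-2})$ in both cases. Since $q=0$ in $P$, condition (3.2) allows us to take $t=|\nabla v|$. □

### 3.2. Convergence Analysis

**Theorem 1.** Assume (A). For all $p\ge2$, $h\le h_0$ and all meshes in $\mathcal M_h$,

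$$
\|\nabla(u-u_p)\|\le\frac Cp,\qquad
\|\nabla(u-u_{p,h})\|\le C\Big(\frac1p+\min\{h\sqrt p,\sqrt h\}\Big).
$$

**Proof.** For $p<p_0$ it suffices to note that both minimizers have nonpositive energy, and hence bounded $H^1$ norms. Let $p\ge p_0$.

By (2.1) and (3.1), $|\nabla(I_h\bar u-\bar u)|\le C_0h$ in $\Omega_h$. Take $v=(1-2C_0h)I_h\bar u$. Where $|\nabla\bar u|\ge1/2$, we have $|\nabla v|\le|\nabla\bar u|$. Elsewhere $q\ge1/4$ and $|\nabla v|\le|\nabla\bar u|+C_0h$. Thus (3.2) holds.

We have $|\nabla(v-\bar u)|\le Ch$ in $\Omega_h$, and $\Omega\setminus\Omega_h$ contributes at most $Ch^2\le C\omega(h)$ to (3.3). Applying Lemma 2 to $\bar u$ and to $v$ gives

$$
G_p(u_p)\le Cp^{-2},\qquad G_p(u_{p,h})\le C\big(p^{-2}+\omega(h)\big). \tag{3.4}
$$

The result follows from (2.4). □

## 4. LOWER BOUNDS

### 4.1. Construction of the Meshes

Let $|\partial\Omega|/\ell$ be an integer, and suppose that

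$$
\ell\le\theta_0,\qquad h\le\theta_0\ell, \tag{4.1}
$$

where $\theta_0$ is a sufficiently small constant. Put $\tau_j=j\ell$, $n_j=n(\tau_j)$ and $\rho_0=\min\rho$. We first replace $d$ by the faceted function

$$
d_\ell=\min_jL_j,\qquad L_j(x)=n_j\cdot(x-\gamma(\tau_j)).
$$

Let $x\in P$ have coordinates $(\tau,s)$. The function $\sigma\mapsto n(\sigma)\cdot(x-\gamma(\sigma))$ is the distance from $x$ to the tangent at $\gamma(\sigma)$. It attains its minimum $s$ only at $\sigma=\tau$, where its second derivative is $\kappa(1-\kappa s)\ge c$. By compactness and Taylor's formula, $d_\ell(x)=L_j(x)$ implies $|\tau-\tau_j|\le\ell/2+C\ell^2$. In particular, a.e. in $P$,

$$
0\le d_\ell-d\le C\ell^2,\qquad |\nabla d_\ell|=1,\qquad |\nabla(d_\ell-d)|\le C\ell,\qquad |\nabla d\cdot\nabla(d_\ell-d)|\le C\ell^2. \tag{4.2}
$$

We prescribe three parts of the mesh.

* **Hinges.** Let $S_j$ be the convex hull of $\{x\in P:s\ge\ell,\ d_\ell=L_j=L_{j+1}\}$. It is a straight segment lying within $C\ell^2$ of the normal segment $\{\tau=\tau_j+\ell/2,\ \ell\le s\le\rho\}$. It meets every level $s\in[\ell,\rho_0]$, since the minimizing index changes between $\tau_j$ and $\tau_{j+1}$. Divide $S_j$ into edges with lengths in $[h/2,0.7h]$.
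* **Rows.** For each $j$, take a lattice of equilateral triangles of side $h/2$, with one edge direction perpendicular to $n_j$. A *row* is a strip of consecutive triangles running in that direction, of length between $c_1\ell$ and $2c_1\ell$. Cover the segment $\{\tau=\tau_j,\ \rho_0/3\le s\le2\rho_0/3\}$ by a stack of rows that meet it. Fix $c_1$ so small that this stack lies in $\{|\tau-\tau_j|\le\ell/4\}$.
* **Boundary.** Inscribe a polygon $\Omega_h$ with side lengths in $[h/2,0.7h]$.

The union $Q$ of all rows satisfies

$$
Q\subset\{\rho_0/4\le s\le3\rho_0/4\},\qquad |Q|\ge c.
$$

The hinges, the stacks and the boundary are at mutual distances at least $c\ell$. By (4.1), any two prescribed nodes are at least $h/2$ apart.

We complete the mesh by the method of Chew [9]. Extend the nodes to a maximal $h/2$-separated subset of the plane, and take a Delaunay triangulation. The closed disc with a prescribed edge $[a,b]$ as diameter contains no other node $y$, since otherwise

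$$
h^2/2\le|y-a|^2+|y-b|^2\le|a-b|^2<h^2/2.
$$

Hence all prescribed edges occur in the triangulation. The prescribed triangles contain no further nodes, so they occur too. By maximality, every circumradius is at most $h/2$. Thus all edges have lengths in $[h/2,h]$, and all angles are at least $30^\circ$. The triangles in $\Omega_h$ form a mesh $T^{h,\ell}\in\mathcal M_h$. By construction, $d_\ell$ is affine on each element contained in $P\cap\{s\ge\ell\}$.

The next lemma says that a discrete function with almost constant slope on each row cannot follow the curvature of $u$.

**Lemma 3.** There are $\varepsilon_0,c>0$ with the following property. Let $v\in V_0^h$ on $T^{h,\ell}$, and let $\bar t$ be a function on $Q$ that is constant on each row. If

$$
\ell^2\le\varepsilon_0h,\qquad \int_Q\big||\nabla v|-\bar t\big|\le\varepsilon_0h,
$$

then $\|\nabla(v-u)\|\ge c\ell$.

**Proof.** Let $\xi_1,\dots,\xi_k$ be the successive gradients of $v$ on a row $\Sigma$ of the $j$th stack, so that $k\le C\ell/h$. Since $v$ is continuous, $\xi_{i+1}-\xi_i$ is normal to the common edge. That edge makes an angle of $30^\circ$ with $n_j$. Therefore

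$$
|\xi_{i+1}-\xi_i|=2|n_j\cdot(\xi_{i+1}-\xi_i)|,
$$

and $\max_i|\xi_i-\xi_1|\le4\sum_i|n_j\cdot\xi_i-\bar t|$. Using (2.3) and $|\nabla u-n_j|\le C\ell$, we obtain

$$
\int_\Sigma|\nabla v-\xi_1|\le4k\int_\Sigma|n_j\cdot\nabla v-\bar t|
\le\frac{C\ell}h\int_\Sigma\Big(\big||\nabla v|-\bar t\big|+|\nabla(v-u)|^2+\ell^2\Big).
$$

On the other hand, the second derivative of $u=d$ in the direction of the row is at most $-c$. Hence $\int_\Sigma|\nabla u-\xi_1|\ge c\ell|\Sigma|$. Summing over the rows gives

$$
c\ell\le C\|\nabla(v-u)\|+\frac{C\ell}h\big(2\varepsilon_0h+\|\nabla(v-u)\|^2\big).
$$

We may assume that $\|\nabla(v-u)\|\le\ell$. The last term is then at most $3C\varepsilon_0\ell$, and can be absorbed for small $\varepsilon_0$. □

### 4.2. Sharpness of the Error Bounds

We now show that the hinges reduce the energy gap to an arbitrarily small fraction of $\omega(h)$.

**Lemma 4.** For every $\varepsilon>0$ there is $\theta>0$ such that, if (4.1) holds and

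$$
\ell^2+p^{-2}\le\theta\,\omega(h), \tag{4.3}
$$

then $G_p(u_{p,h})\le\varepsilon\,\omega(h)$ on $T^{h,\ell}$.

**Proof.** Fix a small $\delta>0$, and write $P_\delta=\{\delta\le s\le\rho-\delta\}$. In this proof, $o(\cdot)$ refers to $\theta\to0$ with $\delta$ fixed. Since $\omega(h)\le h\le\ell$, condition (4.3) gives

$$
h,\ \ell,\ 1/p=o(1),\qquad \ell^2+\ell/p=o(h).
$$

Choose a smooth cutoff $0\le\chi\le1$, supported in $P_\delta$ and equal to one on $P_{2\delta}$. Put

$$
\hat u=\bar u+\chi(d_\ell-d).
$$

For small $\theta$, the function $d_\ell$ is affine on every element meeting $P_\delta$. By (4.2) and Lemma 2, on each element,

$$
|D^2\hat u|\le C+C_\delta\ell,\qquad |\nabla(\hat u-\bar u)|\le C_\delta\ell,\qquad
|\nabla\bar u\cdot\nabla(\hat u-\bar u)|\le C_\delta(\ell^2+\ell/p).
$$

Hence $|\nabla\hat u|=|\nabla\bar u|+o(h)$. On elements meeting $P_{3\delta}$ we have $\hat u=d_\ell+z$, so the interpolation error in the gradient is at most $C_\delta h/p=o(h)$.

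Choose a smooth $\psi$ with $\delta\le\psi\le1$, equal to $\delta$ on $P_{4\delta}$ and to one outside $P_{3\delta}$. Then $\int_P\psi\le C\delta$. For small $\theta$, the preceding estimates give

$$
\big||\nabla I_h\hat u|-|\nabla\bar u|\big|\le C_0h\psi\quad\text{in }\Omega_h, \tag{4.4}
$$

with $C_0$ independent of $\delta$.

It remains to remove any excess of slope. Fix a smooth $\zeta$ equal to $\int_0^s\psi(\tau,\sigma)\,d\sigma$ near $P$, and let

$$
v=I_h(\hat u-2C_0h\zeta)\in V_0^h.
$$

On $P$ we have $|\nabla u|=1$ and $\nabla u\cdot\nabla\zeta=\psi$. So $P$ has a neighbourhood $N$, depending on $\delta$, in which $|\nabla u|\ge1/2$ and $\nabla u\cdot\nabla\zeta/|\nabla u|\in[3\psi/4,5\psi/4]$. Since $\nabla I_h\hat u=\nabla u+o(1)$ and $\nabla I_h\zeta=\nabla\zeta+o(1)$, in $N\cap\Omega_h$ we get

$$
|\nabla I_h\hat u|-|\nabla v|=2C_0h\Big(\frac{\nabla u\cdot\nabla\zeta}{|\nabla u|}+o(1)\Big)\in[C_0h\psi,\,3C_0h\psi].
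$$

Together with (4.4), this gives $0\le|\nabla\bar u|-|\nabla v|\le4C_0h\psi$ there. Outside $N$ we have $q\ge c_\delta$ and $|\nabla v|\le|\nabla\bar u|+C_\delta h$. Outside $\Omega_h$ we have $v=0$. Thus (3.2) holds for small $\theta$.

Finally, $\|\nabla(v-\bar u)\|\le C_\delta\ell$ and $\omega(4C_0h\psi)\le C\psi\,\omega(h)$. Lemma 2 yields

$$
G_p(u_{p,h})\le G_p(v)\le C\delta\,\omega(h)+C_\delta(\ell^2+p^{-2})\le(C\delta+C_\delta\theta)\,\omega(h).
$$

We choose first $\delta$ and then $\theta$. □

The other source of error is the penalty itself.

**Lemma 5.** For all $p\ge2$ we have $\|\nabla(u-u_p)\|\ge c/p$. There is $c_2>0$ such that the same bound holds for $u_{p,h}$, on every mesh in $\mathcal M_h$, whenever $ph\le c_2$.

**Proof.** Let $v$ be either minimizer. Fix $\lambda_0\in(0,1/2)$ such that $S=\{\lambda_0/2\le\lambda\le\lambda_0\}$ has positive measure. On $S$ we have $|\nabla u|-t_*\ge c/p$. By (2.5),

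$$
\frac cp\le C\|\nabla(v-u)\|+\frac Cp\Big(pG_p(v)+\sqrt{pG_p(v)}\Big).
$$

For $p\ge p_0$, (3.4) gives $pG_p(v)\le C(p^{-1}+p^2h^2)$, without the second term if $v=u_p$. This proves the claim when $p$ exceeds some constant $p_1$ and $ph$ is small.

Suppose that the claim fails for $2\le p\le p_1$. Then some sequence of minimizers converges to $u$ in $H^1$, with $p\to\bar p$ and, in the discrete case, $h\to0$. Compare these minimizers with $u+\zeta$ or $I_h(u+\zeta)$, where $\zeta\in C_c^\infty(\operatorname{int}P)$. Fatou's lemma gives $J_{\bar p}(u)\le J_{\bar p}(u+\zeta)$. Since $u=d$ and $|\nabla d|=1$ in $P$, the Euler equation reads $-2\Delta d=f$ there. This is impossible, because $-\Delta d=\kappa/(1-\kappa s)$ is strictly increasing in $s$. □

**Theorem 2.** Assume (A). Then $\|\nabla(u-u_p)\|\ge c/p$ for all $p\ge2$. For every $p\ge2$ and $h\le h_0$, there is a mesh in $\mathcal M_h$ on which

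$$
\|\nabla(u-u_{p,h})\|\ge c\Big(\frac1p+\min\{h\sqrt p,\sqrt h\}\Big).
$$

**Proof.** The first claim is in Lemma 5. Let $0<\varepsilon<1$, take $\theta\le\varepsilon$ from Lemma 4, and suppose that (4.1) and (4.3) hold. Near $Q$ we have $\lambda\ge c$ and $|\nabla t_*|\le C/p$. On each row, let $\bar t$ be the value of $t_*$ at one point of that row. By (2.5) and Lemma 4,

$$
\int_Q\big||\nabla u_{p,h}|-\bar t\big|
\le C\Big(\varepsilon\omega(h)+\sqrt{\varepsilon\omega(h)/p}+\ell/p\Big)\le C\sqrt\varepsilon\,h.
$$

Also $\ell^2\le\varepsilon h$. Fix $\varepsilon$, and hence $\theta$, so small that Lemma 3 applies. We have shown that (4.1) and (4.3) imply

$$
\|\nabla(u-u_{p,h})\|\ge c\ell\quad\text{on }T^{h,\ell}. \tag{4.5}
$$

Suppose first that $p^{-2}\le\theta\omega(h)/2$. Choose $\ell$ with $\theta\omega(h)/8\le\ell^2\le\theta\omega(h)/2$. Then (4.3) holds. Since $p\ge h^{-1/2}$ in this case, $\omega(h)/h^2\ge h^{-1/2}$, and (4.1) holds for small $h$. Now (4.5) gives the result, because $\ell\ge c(p^{-1}+\sqrt{\omega(h)})$.

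Otherwise $\min\{p^3h^2,p^2h\}<2/\theta$. Then $ph\le Ch^{1/3}\le c_2$ and $\sqrt{\omega(h)}\le C/p$. The result follows from Lemma 5. □

**Corollary 1.** Assume (A), and let $p=p(h)\ge2$. As $h\to0$, the error $\|\nabla(u-u_{p,h})\|$ is $O(h^{2/3})$ uniformly over $\mathcal M_h$ if and only if $p\asymp h^{-2/3}$. Moreover, for each small $h$ there is one mesh in $\mathcal M_h$ on which this error is at least $ch^{2/3}$ for every $p\ge2$.

**Proof.** The first claim follows from Theorems 1 and 2. For the second, take $T^{h,\ell}$ with $h^{2/3}\le\ell\le2h^{2/3}$. If $p\ge5\theta^{-1}h^{-2/3}$, then (4.3) holds and we use (4.5). Otherwise we use Lemma 5. □

## 5. EXTENSION TO ARBITRARY CONVEX PENALTIES

In this section $\Omega$ is the unit disc and $f=4$, as in [16]. Then $\rho=1/2$ and

$$
\nabla u=t_0(|x|)\,n,\qquad n=-x/|x|,\qquad t_0(\sigma)=\min\{2\sigma,1\}.
$$

A *penalty* is a convex, lower semicontinuous function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$. Examples are $y^p/p$, the exterior penalties $A(y-1)_+$ and $A(y^2-1)_+^2$ with $A>0$, logarithmic barriers, and the exact constraint. Let $u_{\varphi,h}$ be the unique minimizer of

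$$
J(v)+\int_\Omega\varphi(|\nabla v|),\qquad v\in V_0^h. \tag{5.1}
$$

All constants below are independent of $\varphi$.

Put $F(y)=y^2/2+\varphi(y)$. For $\sigma\in R$, let $t(\sigma)$ minimize $F(y)-2\sigma y$ over $y\ge0$. By strong convexity, $t$ is nondecreasing and 2-Lipschitz, and it vanishes for $\sigma\le0$. Moreover,

$$
W(\sigma,y):=F(y)-2\sigma y-\min_{a\ge0}\big(F(a)-2\sigma a\big)\ge\tfrac12(y-t(\sigma))^2.
$$

The minimum here has derivative $-2t(\sigma)$ with respect to $\sigma$. Thus

$$
W(\sigma,y)=W(\sigma',y)+2\int_\sigma^{\sigma'}(y-t(a))\,da. \tag{5.2}
$$

Since $\int_\Omega4v=\int_\Omega2|x|\,n\cdot\nabla v$, the functional (5.1) differs by a constant from

$$
G(v)=\int_\Omega W(|x|,|\nabla v|)+\int_\Omega2|x|\,(|\nabla v|-n\cdot\nabla v).
$$

We measure the bias of the penalty by $e=t-t_0$ and $\beta=\|e(|x|)\|$. The lower bound for $W$ gives

$$
\beta\le\|\nabla(v-u)\|+\sqrt{2G(v)}. \tag{5.3}
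$$

The function $e$ is 2-Lipschitz and $e(0)=0$. So, for $0<\sigma\le1$, we have $|e|\ge|e(\sigma)|/2$ on the interval $[\sigma-|e(\sigma)|/4,\sigma]\subset[\sigma/2,\sigma]$. It follows that

$$
|e(\sigma)|\le C(\beta^2/\sigma)^{1/3}. \tag{5.4}
$$

We need a substitute for Lemma 4 that uses no smoothness of $\varphi$.

**Lemma 6.** If $h/\ell$ and $\ell^2/h$ are smaller than a suitable absolute constant, then on $T^{h,\ell}$ every penalty satisfies

$$
G(u_{\varphi,h})\le C\big(\ell^2+\ell\beta+h\beta^{2/3}\big).
$$

**Proof.** We construct a faceted function whose slope is slightly below $t(|x|)$.

Put $\delta=\ell^2/h$, so that $\ell/\delta=h/\ell$ is small. Choose a cutoff $0\le\chi\le1$ supported in $P_\delta$, equal to one on $P_{2\delta}$, with $|\nabla\chi|\le C/\delta$ and $|D^2\chi|\le C/\delta^2$. Define

$$
R(x)=|x|-\chi(d_\ell-d).
$$

By (4.2), on each element,

$$
\big|R-|x|\big|\le h,\qquad |\nabla R+n|\le C\ell,\qquad \big||\nabla R|-1\big|\le Ch,\qquad |D^2R|\le C/|x|.
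$$

Let $H=(-\infty,\frac12+3\delta]\cup[1-3\delta,\infty)$. If $|x|\notin H$, then $R=1-d_\ell$ is affine on the element containing $x$. In all cases, (2.1) gives $|\nabla(I_hR-R)|\le Ch/(|x|+h)$. Hence, in $\Omega_h$,

$$
|x|\,\big||\nabla I_hR|-1\big|\le Ch\,1_H(|x|),\qquad |x|\,|\nabla I_hR+n|\le C\ell. \tag{5.5}
$$

For a constant $M\ge2$ to be chosen, let

$$
\psi(\sigma)=M\int_{-\infty}^\infty\exp\Big(-\frac{|\sigma-a|}{Mh}\Big)\big(t'(a)+1_H(a)\big)\,da.
$$

Then $0<\psi\le6M^2h$ and $|\psi'|\le\psi/(Mh)$. With $I=[\sigma-2h,\sigma+2h]$, we have

$$
\operatorname{osc}_It+\operatorname{osc}_I\psi+h1_H(\sigma)\le C\psi(\sigma)/M, \tag{5.6}
$$

where $C$ is independent of $M$. Set

$$
m=(t-\psi)_+,\qquad U(\sigma)=\int_\sigma^1m,\qquad v=I_h(U\circ R)\in V_0^h.
$$

Let $x$ lie in an element $K$, and put $\sigma=|x|$. Then $R(K)\subset I$. By (5.6), the gradient of $U\circ R+m(\sigma)R$ on $K$ is at most $C\psi(\sigma)/M$. Thus (2.1) gives

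$$
|\nabla v+m(\sigma)\nabla I_hR|\le C\psi(\sigma)/M. \tag{5.7}
$$

Since $m(\sigma)\le2\sigma$, estimates (5.5)–(5.7) yield $\big||\nabla v|-m(\sigma)\big|\le C\psi(\sigma)/M$.

Fix $M$ so large that this bound, and the one in (5.6), are at most $\psi(\sigma)/4$. If $t(\sigma)\ge\psi(\sigma)/2$, then $|\nabla v|\le m(\sigma)+\psi(\sigma)/4\le t(\sigma)$. Otherwise $m$ vanishes on $I$, and $\nabla v=0$. In both cases,

$$
0\le t(\sigma)-|\nabla v|\le2\psi(\sigma)\le Ch,\qquad |\nabla v-t(\sigma)n|\le C\ell. \tag{5.8}
$$

The last inequality follows from (5.5) and (5.7).

We now estimate $G(v)$. The set $\Omega\setminus\Omega_h$ contributes at most $Ch^2$, since $W(\sigma,0)\le2\sigma^2$. In $\Omega_h$, (5.8) and a rescaling of (2.3) give

$$
|\nabla v|-n\cdot\nabla v\le C\ell,\qquad t(\sigma)(|\nabla v|-n\cdot\nabla v)\le C\ell^2.
$$

As $\sigma\le t_0(\sigma)\le t(\sigma)+|e(\sigma)|$, the second integral in $G(v)$ is at most $C(\ell^2+\ell\beta)$.

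For the first integral, choose $\sigma'\in[0,\sigma]$ with $t(\sigma')=|\nabla v|$. By (5.2) and (5.8),

$$
W(\sigma,|\nabla v|)\le4(\sigma-\sigma')\psi(\sigma). \tag{5.9}
$$

If $\sigma\le1/2$, put $\sigma''=(\sigma+\sigma')/2$. Then (5.4) and (5.8) show that

$$
\sigma-\sigma'=t_0(\sigma)-t_0(\sigma'')\le Ch+|e(\sigma)|+|e(\sigma'')|\le Ch+C(\beta^2/\sigma)^{1/3}.
$$

So the elastic zone contributes at most $C(h^2+h\beta^{2/3})$. By (5.9), the definition of $\psi$ and (5.4), the plastic zone contributes at most

$$
C\int_{1/2}^1\psi\le Ch\big(t(1)-t(\tfrac12)+\delta+h\big)\le C(h\beta^{2/3}+\ell^2).
$$

The lemma follows, since $G(u_{\varphi,h})\le G(v)$. □

**Theorem 3.** Let $\Omega$ be the unit disc and $f=4$. There are absolute constants $c,h_0>0$ such that, for each $h\le h_0$, there is a mesh in $\mathcal M_h$ on which

$$
\|\nabla(u-u_{\varphi,h})\|\ge ch^{2/3}\qquad\text{for every penalty }\varphi.
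$$

**Proof.** Take $T^{h,\ell}$ with $\varepsilon h^{2/3}/2\le\ell\le\varepsilon h^{2/3}$, where $\varepsilon$ will be fixed at the end. Let $h$ be small in terms of $\varepsilon$, so that (4.1) and Lemma 6 apply, $h\le\ell^{4/3}$, and $\ell^2\le\varepsilon_0h$. The constants $C$ below do not depend on $\varepsilon$.

Write $v=u_{\varphi,h}$. We may assume that $\|\nabla(v-u)\|\le\ell$. By (5.3) and Lemma 6,

$$
\beta^2\le C\big(\ell^2+\ell\beta+\ell^{4/3}\beta^{2/3}\big).
$$

Hence $\beta\le C\ell$ and $G(v)\le C\ell^2$. Since $t$ is nondecreasing, averaging $e$ over $[1/2,9/16]$ and $[15/16,1]$ gives

$$
t(15/16)-t(9/16)\le C\beta\le C\ell. \tag{5.10}
$$

Thus an accurate penalty must be stiff in the interior of the plastic zone.

Put $k=\sqrt\ell$. For small $h$, we have $k\le1/16$ and every row has diameter at most $k$. On each row, let $\bar t$ be the value of $t(|x|)$ at one of its points. For $x\in Q$ and $\sigma=|x|$, it follows that $t(\sigma-k)\le\bar t\le t(\sigma+k)$. Taking $\sigma'=\sigma\pm k$ in (5.2), and using $W\ge0$, we obtain

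$$
W(\sigma,y)\ge2k\max\{y-t(\sigma+k),\ t(\sigma-k)-y\}.
$$

Therefore

$$
\big||\nabla v|-\bar t\big|\le\frac{W(\sigma,|\nabla v|)}{2k}+t(\sigma+k)-t(\sigma-k).
$$

We integrate over $Q\subset\{5/8\le|x|\le7/8\}$ and use (5.10):

$$
\int_Q\big||\nabla v|-\bar t\big|\le C\Big(\frac{\ell^2}k+k\ell\Big)\le C\ell^{3/2}\le C\varepsilon^{3/2}h.
$$

Fix $\varepsilon$ with $C\varepsilon^{3/2}\le\varepsilon_0$. Lemma 3 gives $\|\nabla(v-u)\|\ge c\ell$, which proves the theorem. □

Theorems 1 and 3 together give the following.

**Corollary 2.** For the unit disc with $f=4$ and $h\le h_0$,

$$
\sup_{\mathcal M_h}\,\inf_\varphi\|\nabla(u-u_{\varphi,h})\|\ \asymp\ \inf_\varphi\,\sup_{\mathcal M_h}\|\nabla(u-u_{\varphi,h})\|\ \asymp\ h^{2/3}.
$$

This order is attained by the power penalty (1.2) with $p=h^{-2/3}$.

**Remark 1.** On every mesh in $\mathcal M_h$ we have $\|\nabla(u-I_hu)\|\le Ch$, so the loss is not a defect in the approximation properties of $V_0^h$. The lower bounds in $h$ concern the worst mesh, and particular meshes may do better. They do not cover penalties depending on $x$, or other finite elements. The square, which is the second torsion example in [16], does not satisfy (A).
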